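\documentclass[final,authoryear,3p,times,fleqn]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the weak acyclicity of a departure time choice game with atomic users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study gives a short proof of the theorem of Satsukawa, Wada and Iryo that their departure time choice game is weakly acyclic.
In this game, homogeneous atomic users pass through a single bottleneck and choose departure times from a fine grid containing the equilibrium times.
They evaluate alternatives by forecasted costs interpolated from the current traffic state.
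The theorem states that better responses can lead from every state to a particular epsilon-Nash equilibrium, and that no better response leaves it.
Our proof examines one user, the first after whom either the trip cost falls or the bottleneck becomes idle.
A single lemma about this user supplies a suitable better response in three short cases.
Each step of the resulting path is either a delay by one grid interval or a move of the last departing user to an equilibrium time.
No assumption is added to those of the original theorem.
\end{abstract}

\begin{keyword}
Departure time choice \sep Atomic users \sep Weakly acyclic game \sep Better response \sep Convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Background and purpose}

An equilibrium is a convincing prediction of traffic only if travellers can reach it by adjusting their own choices.
For the departure time choice (DTC) problem of \cite{Vickrey1969}, this is a delicate matter, because many day-to-day adjustment processes fail to converge.
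\cite{SWI2024} obtained a positive result by treating the problem as a game between atomic users, the `DTC game'.
Their main theorem (their Theorem~2) states that this game is weakly acyclic when users respond to forecasted costs: from any initial state, some sequence of better responses ends at the epsilon-Nash equilibrium that corresponds to Vickrey's equilibrium.

Their proof, which is the only one known to us, places users at their equilibrium times one after another.
Its difficult part arises when the next user to be placed departs too early.
A later time that this particular user prefers must then be found.
Depending on the state, this is done by using the end of the rush hour, by a counting argument that locates a free-flow period, or by estimating an interpolated cost to within one grid interval.
Altogether, the proof consists of two main lemmas, four auxiliary lemmas (one with six cases) and a corollary.

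The purpose of this study is to remove this difficulty, and the idea is to let a different user move.
Starting from the first user, we follow the queue for as long as the trip cost does not fall, and call the user at whom we stop the \textit{peak user}.
If the traffic starts no later than in equilibrium, this user pays at least the equilibrium cost.
If he/she pays more, the next grid point is a better response (for the last user, we take the end of the rush hour instead).
If he/she pays exactly the equilibrium cost, all users up to the peak are already in place, and the last user can take the next equilibrium time.

The contribution is therefore a proof of the full theorem from one short lemma, using no result of the original study.
The proof also shows that only the currently last user ever needs to move by more than one grid interval.

After the literature review, Section~\ref{Sec:Game} sets out the game and Section~\ref{Sec:Equilibrium} its equilibrium.
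Section~\ref{Sec:Convergence} contains the whole proof of the main theorem.
Section~\ref{Sec:Example} works through an example, and Section~\ref{Sec:Conclusion} concludes.

\subsection{Literature review}

In fluid models of DTC, most stability results are negative.
Non-convergence or instability under standard evolutionary dynamics was shown by \cite{Iryo2008}, \cite{Guo2018} and \cite{Iryo2019}.
More recently, \cite{BarGera2026} proved instability for a class of local, order-preserving dynamics in a model with heterogeneous users.
On the positive side, \cite{Jin2021} obtained local stability when users shift only to adjacent departure times.

In atomic models, a pure-strategy Nash equilibrium may fail to exist \citep[e.g.][]{Otsubo2008}, which led \cite{SWI2024} to the epsilon-Nash equilibrium.
Their convergence analysis builds on the ordering property of \cite{Kuwahara1993}, which \cite{SWI2019} had connected to weak acyclicity in route choice.
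We take from \cite{SWI2024} the model and the statements to be proved, together with two ideas: keeping an initial segment of users fixed at equilibrium, and sending the last user to the next equilibrium time.
An order-preserving delay at a point where the trip cost falls also appears in their Appendix~D, in the proof of a different proposition.
What we add is the selection of the peak user and the resulting argument.

Weak acyclicity and its use in proving convergence go back to \cite{Young1993,Young2004}.
To show that our path terminates, we exhibit a quantity that some better response increases in every non-equilibrium state.
This is the standard device of a weak potential \citep[see][]{Apt2012,Milchtaich2026}.

\section{DTC game and its basic properties}\label{Sec:Game}

There are $P$ homogeneous users of size $m$ and one bottleneck of capacity $\mu$.
We write $h=m/\mu$ for the minimum headway.
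The users choose distinct departure times from the finite grid $\{-S,-S+\Delta s,\ldots,S\}$.
Since they are interchangeable, we always index them by their current order of departure, so that a \textit{time profile} is a vector $\mathbf{s}$ with $s_{1}<\cdots<s_{P}$.
The destination arrival times are
\begin{align}
    d_{1}=s_{1},\qquad d_{k}=\max\{d_{k-1}+h,\ s_{k}\}\quad (1<k\leq P).\label{Eq:Queue}
\end{align}
In particular, $d_{k}\geq s_{1}+(k-1)h$.

The schedule delay cost is $V(t)=\max\{-\beta t,\gamma t\}$, where $0<\beta<1$ and $\gamma>0$.
With $W(t)=t+V(t)$, the trip cost of user $k$ is
\begin{align}
    C_{k}=(d_{k}-s_{k})+V(d_{k})=W(d_{k})-s_{k}.\label{Eq:Cost}
\end{align}
Thus $C_{k}\geq V(d_{k})$ and $C_{1}=V(s_{1})$.
The function $W$ is strictly increasing, with slopes $1-\beta$ and $1+\gamma$.

\section{The epsilon-Nash equilibrium}\label{Sec:Equilibrium}

The equilibrium rush hour $[t^{-},t^{+}]$ and the equilibrium cost $\rho$ are given by
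\begin{align}
    t^{-}=-\frac{\gamma}{\beta+\gamma}(P-1)h,\qquad t^{+}=t^{-}+(P-1)h,\qquad \rho=V(t^{-})=V(t^{+}).
\end{align}
We have $V<\rho$ in $(t^{-},t^{+})$ and $V>\rho$ outside $[t^{-},t^{+}]$.
Define
\begin{align}
    d_{k}^{e}=t^{-}+(k-1)h,\qquad s_{k}^{e}=W(d_{k}^{e})-\rho\qquad (1\leq k\leq P).\label{Eq:Equilibrium}
\end{align}
Then $t^{-}=s_{1}^{e}<\cdots<s_{P}^{e}=t^{+}$, and $s_{k}^{e}\leq d_{k}^{e}$ because $V(d_{k}^{e})\leq\rho$.
Hence, in the profile $\mathbf{s}^{e}$, user $k$ arrives at $d_{k}^{e}$ and pays $\rho$.
Writing out the two branches of $W$ shows that $\mathbf{s}^{e}$ is the profile in Eq.~(3.8) of \cite{SWI2024}.

Throughout the paper, we assume that
\begin{align}
    s_{1}^{e},\ldots,s_{P}^{e}\ \text{are grid points},\qquad \Delta s\leq(1-\beta)h.\label{Eq:Grid}
\end{align}
Both conditions hold in the original study, whose Appendix~B places $\mathbf{s}^{e}$ on the grid and makes $(1-\beta)h$ a positive multiple of $\Delta s$.

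The following result (their Theorem~1) justifies calling $\mathbf{s}^{e}$ an equilibrium.
It plays no part in the convergence argument, and we prove it only for completeness.

\begin{theo}\label{Theo:Existence}
If $\epsilon\geq(1+\gamma)h$, then $\mathbf{s}^{e}$ is an $\epsilon$-Nash equilibrium: no unilateral change of departure time lowers a user's trip cost by more than $\epsilon$.
\end{theo}
\begin{proof}
See \textbf{\ref{App:Existence}}.
\end{proof}

\section{Global convergence of the DTC game}\label{Sec:Convergence}

\subsection{Forecasted costs and better response paths}

As in \cite{SWI2024}, users evaluate a vacant time $t$ by a \textit{forecasted cost} $\hat{C}(t)$ computed from the current profile.
If $t<s_{1}$ or $t\geq d_{P}$, then $\hat{C}(t)=V(t)$.
If $s_{k}<t<s_{k+1}$, then
\begin{align}
    \hat{C}(t)=
    \begin{cases}
        C_{k}+\dfrac{C_{k+1}-C_{k}}{s_{k+1}-s_{k}}(t-s_{k}) & \text{if } d_{k+1}=d_{k}+h,\\[2mm]
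        C_{k}-(t-s_{k}) & \text{if } d_{k+1}>d_{k}+h \text{ and } t\leq d_{k},\\[1mm]
        V(t) & \text{if } d_{k+1}>d_{k}+h \text{ and } t>d_{k}.
    \end{cases}\label{Eq:Forecast}
\end{align}
The second line is the linear interpolation between $(s_{k},C_{k})$ and $(d_{k},V(d_{k}))$, whose slope is $-1$ by Eq.~\eqref{Eq:Cost}.
We never use a forecast in $(s_{P},d_{P})$, so the results hold however it is defined there.

\begin{defi}
A \textit{better response} is a move of one user $k$ to a vacant grid point $t$ with $\hat{C}(t)<C_{k}$.
A \textit{better response path} is a sequence of profiles, each obtained from the preceding one by a better response.
\end{defi}

Let $n(\mathbf{s})$ be the largest $n\in\{0,\ldots,P\}$ such that $s_{k}=s_{k}^{e}$ for all $k\leq n$.
We call the first $n(\mathbf{s})$ users \textit{equilibrated}.

\subsection{Weak acyclicity of the DTC game}

Parts (i) and (ii) below are the main theorem of \cite{SWI2024}; part (iii) describes the path that we construct.

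\begin{theo}\label{Theo:WAG}
In the DTC game with a grid satisfying Eq.~\eqref{Eq:Grid}, the following hold.
\begin{enumerate}
    \item[(i)] From every profile $\mathbf{s}\neq\mathbf{s}^{e}$, some better response path leads to $\mathbf{s}^{e}$.
    \item[(ii)] No user has a better response in $\mathbf{s}^{e}$.
    \item[(iii)] The path in (i) can be chosen so that equilibrated users neither move nor are overtaken, and every step is a delay by $\Delta s$ or a move of the currently last user to an equilibrium departure time.
\end{enumerate}
\end{theo}

\begin{proof}
For a profile with $s_{1}\leq t^{-}$, let the \textit{peak user} $j$ be the largest index such that
\begin{align}
    d_{k}=s_{1}+(k-1)h\quad\text{for all } k\leq j,\qquad C_{1}\leq\cdots\leq C_{j}.\label{Eq:Peak}
\end{align}
It exists because the index $1$ qualifies.
Since $s_{1}\leq t^{-}$, we have $d_{j}\leq d_{j}^{e}$, and therefore
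\begin{align}
    \rho\leq V(s_{1})=C_{1}\leq C_{j}\leq W(d_{j}^{e})-s_{j}=\rho+s_{j}^{e}-s_{j}.\label{Eq:Chain}
\end{align}
We first show that the times just after the peak user are vacant and cheaper.

\begin{lemm}\label{Lemm:Peak}
If $s_{1}\leq t^{-}$ and $j<P$, then $s_{j}+\Delta s<s_{j+1}$, and $\hat{C}(t)<C_{j}$ whenever $s_{j}<t<\min\{s_{j+1},t^{+}\}$.
\end{lemm}

\begin{proof}[Proof of the lemma]
Suppose that $d_{j+1}=d_{j}+h$.
The maximality of $j$ gives $C_{j+1}<C_{j}$, so the interpolated cost is below $C_{j}$.
By Eq.~\eqref{Eq:Cost}, the same inequality gives $s_{j+1}-s_{j}>W(d_{j}+h)-W(d_{j})\geq(1-\beta)h\geq\Delta s$.

Otherwise, $s_{j+1}>d_{j}+h>s_{j}+\Delta s$, and $\hat{C}(t)$ is either $C_{j}-(t-s_{j})$ or $V(t)$.
Both are below $C_{j}$; for the latter, $s_{1}<t<t^{+}$ gives $V(t)<\max\{V(s_{1}),\rho\}\leq C_{j}$.
\end{proof}

Now let $\mathbf{s}\neq\mathbf{s}^{e}$.
We give a better response that lexicographically increases the pair $\bigl(n(\mathbf{s}),\ \sum_{k}s_{k}\bigr)$.

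\medskip
\noindent\textbf{Case 1: $s_{1}>t^{-}$.}
Here $d_{P}>t^{+}$, so $C_{P}>\rho=\hat{C}(t^{-})$.
The last user moves to $t^{-}=s_{1}^{e}$, which raises $n$ from zero.

\medskip
\noindent\textbf{Case 2: $s_{1}\leq t^{-}$ and $C_{j}>\rho$.}
Eq.~\eqref{Eq:Chain} gives $s_{j}<s_{j}^{e}$, so user $j$ is not equilibrated.
If $j<P$, then $s_{j}+\Delta s\leq s_{j}^{e}<t^{+}$, and user $j$ can move to $s_{j}+\Delta s$ by \textbf{Lemma~\ref{Lemm:Peak}}.
If $j=P$, then $s_{P}<t^{+}$ and $d_{P}\leq t^{+}$, so this user can move to $t^{+}$, where $\hat{C}(t^{+})=\rho<C_{P}$.
Either move keeps the order of departure, does not lower $n$, and raises $\sum_{k}s_{k}$.

\medskip
\noindent\textbf{Case 3: $s_{1}\leq t^{-}$ and $C_{j}=\rho$.}
Eqs.~\eqref{Eq:Peak} and \eqref{Eq:Chain} give $C_{1}=\cdots=C_{j}=\rho$ and $s_{1}=t^{-}$.
Thus $d_{k}=d_{k}^{e}$ and $s_{k}=W(d_{k}^{e})-\rho=s_{k}^{e}$ for all $k\leq j$; in particular, $j<P$.
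Moreover, $s_{j+1}>s_{j+1}^{e}$.
Indeed, $s_{j+1}\leq s_{j+1}^{e}\leq d_{j+1}^{e}$ would give $d_{j+1}=d_{j+1}^{e}$ and $C_{j+1}\geq\rho$, contrary to the maximality of $j$.
Hence $n=j$, and $s_{j+1}^{e}$ lies in the vacant interval $(s_{j},s_{j+1})$.

If $j+1<P$, \textbf{Lemma~\ref{Lemm:Peak}} and $d_{P}\geq t^{+}$ give $\hat{C}(s_{j+1}^{e})<\rho\leq C_{P}$.
If $j+1=P$, then $s_{P}>t^{+}=d_{j}+h$, so $\hat{C}(s_{P}^{e})=V(t^{+})<C_{P}$.
In both situations the last user can move to $s_{j+1}^{e}$, which raises $n$.

\medskip
By Eq.~\eqref{Eq:Chain}, there is no other case.
As there are finitely many profiles, repeating these moves must end, and it can end only at $\mathbf{s}^{e}$.
This proves (i), and every move used has the form stated in (iii).

Finally, in $\mathbf{s}^{e}$ every user pays $\rho$ and every arrival headway is $h$.
The forecasted cost of a vacant time is therefore $\rho$ inside $[t^{-},t^{+}]$ and $V(t)>\rho$ outside it, which proves (ii).
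\end{proof}

\subsection{Convergence of the better response dynamics}

As noted by \cite{SWI2024}, weak acyclicity yields the convergence of random better responses by a standard argument \citep{Young2004}.

\begin{coro}
Under the assumptions of \textbf{Theorem~\ref{Theo:WAG}}, suppose that on each day the profile either stays unchanged or changes by one better response.
Suppose also that, given any history, each available better response occurs with probability at least $\eta>0$.
Then, from any initial profile, the process almost surely reaches $\mathbf{s}^{e}$ and stays there.
\end{coro}
\begin{proof}
Let $N$ be the number of profiles.
The path constructed above repeats no profile, so, given any history, $\mathbf{s}^{e}$ is reached within the next $N$ days with probability at least $\eta^{N}$.
The probability of not reaching it within $rN$ days is thus at most $(1-\eta^{N})^{r}$, which tends to zero.
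By part (ii), the process never leaves $\mathbf{s}^{e}$.
\end{proof}

\section{Numerical example}\label{Sec:Example}

Let $P=3$, $h=2$, $\beta=\gamma=1/2$, $\Delta s=1$ and $S\geq4$.
Then $\rho=1$ and $\mathbf{s}^{e}=(-2,-1,2)$.
Table~\ref{Tab:Path} shows the path that the proof produces from $(-3,0,3)$.

\begin{table}[ht]
\centering
\caption{A better response path to the equilibrium}\label{Tab:Path}
\begin{tabular}{ccccccc}
\hline
Departures & Arrivals & Trip costs & Peak user & Case & Move & Forecasted cost\\
\hline
$(-3,0,3)$  & $(-3,0,3)$ & $(1.5,\,0,\,1.5)$ & 1 & 2 & $-3\to-2$ & $1$\\
$(-2,0,3)$  & $(-2,0,3)$ & $(1,\,0,\,1.5)$   & 1 & 3 & $3\to-1$  & $0.5$\\
$(-2,-1,0)$ & $(-2,0,2)$ & $(1,\,1,\,3)$     & 3 & 2 & $0\to2$   & $1$\\
$(-2,-1,2)$ & $(-2,0,2)$ & $(1,\,1,\,1)$     & 3 & -- & -- & --\\
\hline
\end{tabular}
\end{table}

The same game shows that the longer moves in \textbf{Theorem~\ref{Theo:WAG}}(iii) cannot be dispensed with.
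In the profile $(-1,0,3)$, the arrival times are $(-1,1,3)$ and the trip costs are $(0.5,\,1.5,\,1.5)$.
The vacant adjacent times are $-2$ for the first user, $1$ for the second, and $2$ and $4$ for the third.
Their forecasted costs are $1$, $1.5$, $1.5$ and $2$, respectively, so no move by one grid interval is a better response.
Case~1 leaves this profile by sending the last user from $3$ to $-2$.

\section{Conclusion}\label{Sec:Conclusion}

This study reproved the weak acyclicity of the DTC game under forecasted costs, for homogeneous users at a single bottleneck and on any grid satisfying Eq.~\eqref{Eq:Grid}.
The simplification comes from letting the peak user move in place of the first non-equilibrated user.
This removes the search for a cheaper departure time, and it treats a first user who departs too early in the same way as any other early user.

Like the original theorem, the result asserts the existence of a convergent path, and not that every better response path converges.
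It would be worthwhile to examine whether a counterpart of the peak user exists when users are heterogeneous or when there are several bottlenecks.

\appendix

\section{Proof of the existence of the epsilon-Nash equilibrium}\label{App:Existence}

Suppose that one user in $\mathbf{s}^{e}$ moves to a vacant time $t$ and then arrives at $d\geq t$.
The new trip cost is $W(d)-t\geq V(t)$, which exceeds $\rho$ if $t\notin[t^{-},t^{+}]$.
Otherwise, $s_{k}^{e}<t<s_{k+1}^{e}$ for some $k$.
At least $k-1$ other users then depart before $t$, and nobody departs before $t^{-}$, so Eq.~\eqref{Eq:Queue} gives $d\geq d_{k}^{e}$.
The saving is therefore at most
\begin{align*}
    \rho-W(d_{k}^{e})+t=t-s_{k}^{e}<s_{k+1}^{e}-s_{k}^{e}=W(d_{k}^{e}+h)-W(d_{k}^{e})\leq(1+\gamma)h.
\end{align*}
This proves \textbf{Theorem~\ref{Theo:Existence}}.\qed

\end{document}
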